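# A Short Proof of the Higher Order Expansion for Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of a statistic from a batched bandit experiment can be approximated by inserting one Edgeworth expansion per batch into a backward recursion. The known error bound for this scheme rests on the Götze–Hipp–Yoshida theory of expansions under mixing. We give a short, direct proof that keeps the mixing noise, the random weights, the discontinuous policies and the unbounded test functions. Exchanging the noise with an independent copy factorizes the characteristic function over short windows, where Taylor's formula applies. The proof quotes no expansion theorem, does not truncate the summands, and estimates no derivative of the characteristic function of the full sum. With $p+1$ moments it gives every rate exponent below $(p-1)/2$.

## 1 Introduction

In an adaptive experiment the design of each batch depends on earlier outcomes, which complicates inference once the experiment is over. Suitably weighted statistics remain asymptotically normal [7, 16], but the normal approximation can be poor for small batches or skewed noise. The paper [1] therefore replaces the conditional law in each batch by an Edgeworth expansion; see also Park and Yoshida [12]. Its main theorem bounds the resulting error. It is stated informally as Theorem 2 there, and formally as Theorem 7 (mixing noise) and Theorem 8 (independent noise). Our aim is a simple proof of that theorem.

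Expansions for dependent sums come mainly from two kinds of argument. The first iterates a local expansion in the manner of Tikhomirov [14]. Götze and Hipp [6] developed it, and Yoshida [15] extended it to random environments. The second uses more structure, such as finite-range dependence [9], a spectral representation [4], or bounds on the derivatives of the logarithm of the characteristic function [8]. Our closest predecessor is Heinrich [9], who factorizes the characteristic function of an $m$-dependent sum into recursively defined ratios.

The proof in [1] is of the first kind and adapts pages 585–621 of [15]. Two tasks make it long.

1. **Dependence.** The characteristic function of the whole sum has to be expanded although it is not a product.
2. **Unbounded test functions.** The summands are truncated, and the Fourier estimates are proved for all derivatives up to order $d+1+2\lfloor p/2\rfloor$. They are then passed through Sweeting's smoothing inequality.

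Example 1 shows the cancellation that handles the first task.

**Example 1.** *Let $e_j=\exp(\mathrm iY_j)$ with $Y_1$ independent of $Y_3$, and let primes denote an independent copy. Since $E[e_1(e_3-e_3')]=0$,*
$$E[e_1e_2e_3]\,E[e_2]-E[e_1e_2]\,E[e_2e_3]=E\big[e_1(e_2e_2'-1)(e_3-e_3')\big].$$
*So if the $Y_j$ are small, appending $Y_3$ multiplies the characteristic function by a factor that hardly depends on whether $Y_1$ is present.*

With $p+1$ variables in the middle, the same identity produces $p+1$ small factors, which is the accuracy the theorem needs. Duplicating variables so that disconnected terms cancel is a familiar device in statistical mechanics; see for instance [10]. For the second task, note that the theorem tolerates the loss of a small power of the sample size. We can therefore compare densities on a slowly growing ball and use a tail bound outside it.

The remaining ingredients are known, and we reprove them. These are the treatment of high frequencies and of cumulants across a gap, as in [6, 15], the splitting into even and odd blocks, and the error recursion of [1]. Beyond textbook facts, the proof quotes only Davydov's covariance inequality and the Fuk–Nagaev inequality for independent variables.

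Section 2 sets up the model, Section 3 states the theorem, and Section 4 discusses the method. Appendices A and B contain the whole proof.

We make two caveats. (i) The statement in [1] leaves four requirements implicit. We spell them out in Remark 1, and Appendix C shows that the bound is false if any one is dropped. (ii) We treat the exponential mixing assumed in [1], not the slower rates also studied in [15].

## 2 Setup

### 2.1 Batched Bandit Framework

There are $S$ batches. Batch $s$ has $n_s$ observations, with $\liminf_n n_s/n>0$. We mostly omit $n$ from the notation.

The design of batch $s$ consists of a label $L_s$, a $d_s\times d_s$ matrix $G_s$, and matrices $H_{s,j}$ with $d_s$ rows. The design and the history $(L_t,Z_t)_{t<s}$ are measurable for a $\sigma$-field $\mathcal C^s$. The noise sequence $(\epsilon_{s,j})_j$ is independent of $\mathcal C^s$. The batch statistic is
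$$Z_s=\sum_{j\le n_s}W_{s,j}\,\epsilon_{s,j},\qquad W_{s,j}=n_s^{-1/2}G_sH_{s,j}.$$
Let $P_{s,w}$ be the law of $\sum_jw_j\epsilon_{s,j}$. Then $P_{s,W_s}$ is the conditional law of $Z_s$ given $\mathcal C^s$.

Given a history $x$, the policy draws a strategy $c$ from a kernel $q(x,dc)$, and then draws $(L_s,W_s)$ from a law $\nu_c$. We write
$$Q_s(x;dl,dw)=\int q(x,dc)\,\nu_c(dl,dw).$$
The kernel $q$ need not be continuous in $x$.

### 2.2 Off-policy Evaluation with Backwards Induction

Fix an integer $p\ge3$. Let $Z$ be a centered vector with $p$ moments and covariance $\Sigma>0$. Put $\chi_r(u)=\mathrm i^r\kappa_r(u\cdot Z)/r!$, where $\kappa_r$ is the $r$th cumulant. The *Edgeworth expansion* $\Psi$ of $Z$ (see [2]) is the signed measure with Fourier transform
$$\widehat\Psi(u)=e^{\chi_2(u)}\sum_{k=0}^{p-2}\frac{h_u^{(k)}(0)}{k!},\qquad h_u(t)=\exp\Big(\sum_{r=3}^pt^{r-2}\chi_r(u)\Big).\tag{1}$$
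If $\Sigma$ is singular, set $\Psi=\delta_0$. We write $\Psi[g]=\int g\,d\Psi$.

The definition commutes with invertible linear maps. In particular,
$$\Psi\text{ is the image under }\Sigma^{1/2}\text{ of }A(y)e^{-|y|^2/2}dy,\tag{2}$$
where $A$ is a polynomial of degree at most $3(p-2)$. Its coefficients are fixed polynomials in the cumulants of $\Sigma^{-1/2}Z$ of orders $3,\dots,p$. Let $\Psi_{s,w}$ be the expansion of $P_{s,w}$.

Given measurable maps $Y_s^n$, measurable sets $\mathcal A_s$ of labels and a test function $f$, put
$$f_S\big((l_s,z_s)_{s\le S}\big)=f\big((l_s,Y_s^n(l_s,z_s))_{s\le S}\big).$$
The quantity of interest is
$$\mathbf E_n=E\Big[f_S\big((L_s,Z_s)_{s\le S}\big)\prod_s1_{\{L_s\in\mathcal A_s\}}\Big].$$
Define
$$(T_sh)(x)=\int 1_{\mathcal A_s}(l)\,P_{s,w}[h(x,l,\cdot)]\,Q_s(x;dl,dw),$$
and define $\widehat T_s$ in the same way with $\Psi_{s,w}$ in place of $P_{s,w}$. The exact and approximate recursions are
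$$f_{s-1}=T_sf_s,\qquad \widehat f_{s-1}=\widehat T_s\widehat f_s,\qquad \widehat f_S=f_S.$$
The tower property gives $\mathbf E_n=f_0$.

## 3 Main Result: Asymptotic Expansion for Batched Bandits

Fix $\gamma\ge0$ and let $v(z)=1+|z|^\gamma$. The following conditions concern one batch, so we drop $s$ and write $N=n_s$. They are imposed for each history $x$ fed to the policy, that is, with $(L,W)$ drawn from $Q_s(x;\cdot)$. Their constants do not depend on $x$ or $n$.

Let $(\mathcal B_I)_{I\subset\mathbb R_+}$ be $\sigma$-fields increasing in $I$, with $\epsilon_j$ measurable for $\mathcal B_{\{j\}}\vee\mathcal C$. A $\sigma$-field in a subscript denotes conditioning.

**[B1]** There are $\mathcal C$-measurable variables $\alpha(h|\mathcal C)$ and a constant $a_0>0$ such that $E\,\alpha(h|\mathcal C)\le a_0^{-1}e^{-a_0h}$ and
$$|P_{\mathcal C}(A\cap B)-P_{\mathcal C}(A)P_{\mathcal C}(B)|\le\alpha(h|\mathcal C)$$
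for all $t$, $A\in\mathcal B_{[0,t]}\vee\mathcal C$ and $B\in\mathcal B_{[t+h,\infty)}\vee\mathcal C$.

**[B2]** $E_{\mathcal C}[H_j\epsilon_j]=0$, and $\sup_jE\big[(E_{\mathcal C}|H_j\epsilon_j|^{p+1})^K\big]<\infty$ for every $K>0$.

**[B3]** There are disjoint intervals $I_1<\dots<I_{N'}$ in $(0,N]$, open on the left and closed on the right. Their lengths are bounded above and away from zero, and $\liminf N'/N>0$. There are $\sigma$-fields $\mathcal C\subset\mathcal C_\ell\subset\mathcal C\vee\mathcal B_{J_\ell}$, where $J_\ell$ is a neighborhood of $I_\ell$ of fixed radius. They satisfy the following.

(i) For every index set $\Lambda$,
$$E_{\mathcal C}\Big[F\prod_{\ell\in\Lambda}F_\ell\Big]=E_{\mathcal C}\Big[F\prod_{\ell\in\Lambda}E_{\mathcal C_\ell}F_\ell\Big]$$
whenever $F_\ell$ and $F$ are bounded and measurable for $\mathcal C\vee\mathcal B_{I_\ell}$ and $\mathcal C\vee\mathcal B_{[0,N]\setminus\bigcup_\Lambda I_\ell}$, respectively.

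(ii) Let $Z(I)=\sum_{j\in I}H_j\epsilon_j$. For every $K$ there are variables $\psi_\ell\in[0,1]$ and positive constants $B,\eta_1,\eta_2,\eta_3$, with $\eta_1+\eta_2<1$ and $\eta_3<1$, such that the events
$$\Gamma_\ell=\Big\{E_{\mathcal C_\ell}\psi_\ell>1-\eta_2,\ \ \sup_{|\xi|\ge B}\big|E_{\mathcal C_\ell}[\psi_\ell e^{\mathrm i\xi\cdot Z(I_\ell)}]\big|<\eta_1\Big\}$$
satisfy $\sum_\ell P_{\mathcal C}(\Gamma_\ell)\ge(1-\eta_3)N'$ with probability $1-O(N^{-K})$.

**[B4]** There is a $\mathcal C$-measurable indicator $\Phi\le1_{\mathcal A}(L)$ such that:

(i) $\operatorname{Var}_{\mathcal C}\big(N^{-1/2}\sum_jH_j\epsilon_j\big)\ge\delta I$ on $\{L\in\mathcal A\}$, for some $\delta>0$;

(ii) $|G|+|G^{-1}|$ is bounded on $\{\Phi=1\}$;

(iii) $P(\Phi=0)=O(N^{-K})$ for every $K$;

(iv) $\big\|1_{\mathcal A}(L)|G|^\gamma\big\|_\lambda\le CN^C$ for some $\lambda>1$ and $C$.

For independent noise, [B1]–[B3] can be replaced by the next condition. It implies [B1] and [B2] with $\mathcal B_I=\sigma(\epsilon_j:j\in I)$.

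**[I]** The $\epsilon_j$ are independent and centered, $\sup_jE|\epsilon_j|^{p+1}<\infty$, and $\sup_jE|H_j|^K<\infty$ for every $K>0$. For some $B$, $\sup_j\sup_{|\xi|\ge B}|Ee^{\mathrm i\xi\cdot\epsilon_j}|<1$.

We now define the test functions. Let $\omega_g(z;\rho)=\sup_{|h|<\rho}|g(z+h)-g(z)|$, and fix $M>0$ and $b\in(0,1)$. Let $\mathcal G_N$ be the class of measurable $g$ such that $|g|\le v$ and, if $N\ge1/b$,
$$\int_{|z|\le N^b}\omega_g(z;\rho)\,dz\le N^{1/b}\rho^b\qquad(0<\rho\le b).\tag{3}$$
For a history $x=(l_t,z_t)_{t<s}$, put $V(x)=\prod_{t<s}v(z_t)$. Let $\mathcal D$ be the class of $f$ such that
$$\frac{f_s(x,l,\cdot)}{MV(x)}\in\mathcal G_{n_s}\qquad\text{for all }n,\ s,\ x\text{ and }l\in\mathcal A_s .$$

For suitable $M$ and $b$, this class contains the class $\widehat{\mathcal D}(\mathbf M,\gamma)$ of [1]. The growth bound is part of condition (32) there. Condition (71) there bounds the $L^2$ norm of $\omega_g(\cdot;\rho)$ under $\mathcal N(0,u_NI)$ by $O(\rho^{\epsilon_0})$, where $u_N$ is a positive power of $N$ [1, Remark 4]. This implies (3), because that Gaussian density is at least $c\,u_N^{-d/2}$ on $\{|z|^2\le u_N\}$.

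**Theorem 1.** *Assume [B1]–[B4] and $0\le\gamma<p+1$, or assume [I], [B4] and $0\le\gamma\le p+1$. For every $\delta_1\in(0,1)$ there is a constant $M^*$ such that, for all $n$ and all $f\in\mathcal D$,*
$$|f_0-\widehat f_0|\le M^*\,n^{-(p-2+\delta_1)/2}\sum_{s=1}^S\prod_{i=2}^sU_i,\tag{4}$$
*where*
$$U_{s+1}=\sup_x\int1_{\mathcal A_s}(l)\,|\Psi_{s,w}|[v]\,Q_s(x;dl,dw).$$

The two cases are Theorems 7 and 8 of [1], where $\delta_1$ is an unspecified positive number. The integrability assumption (73) of [1] is not needed.

**Remark 1.** The four requirements that we have made explicit are these.

- *The conditions hold uniformly in the history.* The proof in [1] uses this in its display (72), which is a supremum over histories. It is enough that the conditions hold uniformly in the strategy $c$, since the estimate of Lemma 5 can be averaged over $c$.
- *The fields $\mathcal C_\ell$ are local.* This is a hypothesis of Theorem 5 of [1], from which its Theorem 7 is derived.
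- *The growth order $\gamma$ is limited by the moments.* Theorem 7 of [1] says only $\gamma>0$, while its proof covers $\gamma\le2\lfloor p/2\rfloor$. Our ranges are the largest possible.
- *$G$ has some integrability on $\{\Phi=0\}$.* The proof of Theorem 6 of [1] discards this event, and [B4](iv) justifies doing so. The condition is automatic if $\gamma=0$ or if $G$ is bounded on $\{L\in\mathcal A\}$.

We also read the infimum in the Cramér condition of [1] as a supremum, since that condition is meant to exclude lattice laws.

## 4 Discussions

The proof separates dependence from adaptivity. Dependence is handled with the design frozen, and its main step is the exchange identity of Lemma 1. Adaptivity enters through a bound on the probability of an irregular design and through the backward recursion.

The price of the short argument is an arbitrarily small power of $n$. We lose it by using blocks, a frequency cutoff and a spatial cutoff whose sizes are small powers of the batch size. This costs nothing in (4), but the method does not reach the endpoint $\delta_1=1$, which [1] does not claim either.

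## A Asymptotic expansion for one batch with a frozen design

### A.1 Formal framework

We quote two inequalities.

**Davydov [3].** Let $F,F'$ be complex variables, measurable for two $\sigma$-fields with mixing coefficient $\alpha=\sup|P(A\cap B)-P(A)P(B)|$. If $r,r'\in[1,\infty]$ and $1/r+1/r'<1$, then, with an absolute constant $C$,
$$|E[FF']-EF\,EF'|\le C\alpha^{1-1/r-1/r'}\|F\|_r\|F'\|_{r'}.\tag{5}$$

**Fuk–Nagaev [5; 13, Chapter 2].** Let $\xi_j$ be independent, centered and real, with $\sum_jE\xi_j^2\le\sigma^2$. For $t>0$ and $k\ge1$,
$$P\Big(\Big|\sum_j\xi_j\Big|>t\Big)\le\sum_jP(|\xi_j|\ge t/k)+2\big(ek\sigma^2/t^2\big)^k.\tag{6}$$

Fix $0<\beta<\min(1/20,\,b/5)$ and set
$$m=\lceil N^\beta\rceil,\qquad\tau=e^{-\sqrt m},\qquad\theta=m^3N^{-1/2},\qquad\Delta=(m^9N^{-1/2})^{p-1}.$$
Then $N\theta^{p+1}\le\Delta\to0$. Throughout this appendix $N$ is large. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Every positive power of $\tau$ is negligible.

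Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^d$. Let $Z=N^{-1/2}\sum_jX_j$ have characteristic function $\varphi$, covariance $\Sigma$ and expansion $\Psi$. Call the sequence *regular* if:

- **(R1)** $EX_j=0$ and $\|X_j\|_{p+1}\le m$;
- **(R2)** for every $k$, the mixing coefficient between $(X_j)_{j\le k}$ and $(X_j)_{j\ge k+m}$ is at most $\tau$;
- **(R3)** $\Sigma\ge m^{-1}I$;
- **(R4)** $|\varphi(u)|\le\tau$ for $|u|\ge m$.

All estimates in this appendix are uniform over regular sequences.

**Proposition 1.** *For a regular sequence and $0\le\gamma<p+1$,*
$$\sup_{g\in\mathcal G_N}|Eg(Z)-\Psi[g]|=O(m^{5d+4\gamma}\Delta).$$
*If the $X_j$ are independent, this also holds for $\gamma=p+1$.*

For $k\in\mathbb Z$ define the block
$$Y_k=N^{-1/2}\sum_{(k-1)m<j\le km}X_j,$$
with $X_j=0$ outside $1\le j\le N$. Then $Z=Y_1+\dots+Y_N$ and $\|Y_k\|_{p+1}\le\theta/m$. By (R2), the blocks before any given block and the blocks after it have mixing coefficient at most $\tau$.

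### A.2 The characteristic function at low frequencies

Fix $|u|\le m$, so that $\|u\cdot Y_j\|_{p+1}\le\theta$. Put
$$D=p+2,\qquad y_{a,k}=\sum_{a<j\le k}u\cdot Y_j,\qquad\varphi_{a,k}=Ee^{\mathrm iy_{a,k}}.$$

**Lemma 1.** *For $a\le k-D$,*
$$\varphi_{a,k}\,\varphi_{k-D,k-1}-\varphi_{a,k-1}\,\varphi_{k-D,k}=O(\theta^{p+1}).$$

*Proof.* Let $Y'$ be an independent copy of the sequence $Y$. Put $e_j=e^{\mathrm iu\cdot Y_j}$, $e_j'=e^{\mathrm iu\cdot Y_j'}$ and $F=e^{\mathrm iy_{a,k-D}}$. The set $J=\{k-D+1,\dots,k-1\}$ has $p+1$ elements. The left side equals
$$E\Big[F\,(e_k-e_k')\prod_{j\in J}e_je_j'\Big]=\sum_{I\subset J}E\Big[F\,(e_k-e_k')\prod_{j\in I}(e_je_j'-1)\Big].$$

Suppose that $I$ omits some $j_0\in J$. Split the integrand into its factors with indices below $j_0$ and those with indices above $j_0$. Both parts are bounded. Apply (5) to $Y$ with $Y'$ frozen, and then to $Y'$. This shows that the expectation is the product of the two means, up to $O(\tau)$. The upper part changes sign when $Y$ and $Y'$ are exchanged, so its mean is zero. The term is therefore negligible.

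Only $I=J$ remains. Since $\|e_je_j'-1\|_{p+1}\le2\theta$, Hölder's inequality bounds this term by $2(2\theta)^{p+1}$. ∎

**Lemma 2.** *For $|u|\le m$,*
$$\chi_r(u)=O(N\theta^r)\quad(2\le r\le p),\qquad\varphi(u)=\widehat\Psi(u)+O(\Delta).$$

*Proof.* **Factorization.** If $y$ is a sum of at most $D$ of the variables $u\cdot Y_j$, then
$$|Ee^{\mathrm ity}-1|\le D\theta\le\tfrac12\qquad(0\le t\le1).\tag{7}$$
So we may define $R_j=\varphi_{j-D,j}/\varphi_{j-D,j-1}$, and Lemma 1 becomes
$$\varphi_{a,j}=R_j\,\varphi_{a,j-1}+O(\theta^{p+1})\qquad(a\le j-D).$$
Let $\Pi_k=R_{k+1}\cdots R_N$ and $\Pi^*=\max_{0\le k\le N}|\Pi_k|$. Iterating over $j=k+1,\dots,N$ with $a=k-D$ gives
$$\varphi_{k-D,N}=\Pi_k\,\varphi_{k-D,k}+O(\Delta\Pi^*).$$
The left side has modulus at most $1$, and $|\varphi_{k-D,k}|\ge1/2$. Hence $\Pi^*\le2+O(\Delta\Pi^*)$, so $\Pi^*\le3$. Taking $k=0$, we get
$$\varphi(u)=R_1\cdots R_N+O(\Delta).\tag{8}$$

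**Taylor's formula on a window.** For $y$ as in (7), the $(p+1)$th derivative of $t\mapsto\log Ee^{\mathrm ity}$ is a fixed linear combination of products of ratios $E[y^re^{\mathrm ity}]/Ee^{\mathrm ity}$. In each product the exponents $r$ add up to $p+1$. By (7), this derivative is $O(\theta^{p+1})$ on $[0,1]$. Therefore
$$R_k=\exp\Big(\sum_{r=2}^p\frac{\mathrm i^r}{r!}c_{r,k}+O(\theta^{p+1})\Big),\tag{9}$$
where $c_{r,k}=\kappa_r(y_{k-D,k})-\kappa_r(y_{k-D,k-1})=O(\theta^r)$.

**Summing the cumulants.** By multilinearity, $\kappa_r(u\cdot Z)$ is the sum of the joint cumulants $\kappa(u\cdot Y_{j_1},\dots,u\cdot Y_{j_r})$ over $\{1,\dots,N\}^r$. The number $c_{r,k}$ collects the tuples with maximum $k$ and minimum greater than $k-D$.

A tuple not collected by any $c_{r,k}$ has range at least $D>r$. It therefore skips some index $j_0$ between its minimum and its maximum. If the blocks on the two sides of $j_0$ were made independent, its joint cumulant would vanish. By (5) and Hölder's inequality, this change moves each mixed moment of order at most $p$ by $O(\tau^{1/(p+1)})$. The cumulant is a fixed polynomial in these moments, which are bounded by $1$, so it is negligible. There are at most $N^p$ tuples, and hence
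$$\kappa_r(u\cdot Z)=\sum_{k=1}^Nc_{r,k}+\text{a negligible term}.\tag{10}$$
This proves $\chi_r(u)=O(N\theta^r)$.

**Conclusion.** For $r\ge3$ we have $N\theta^r\le(m^9N^{-1/2})^{r-2}$. Thus the entire function $h_u$ in (1) is $O(1)$ on the disc $|t|\le N^{1/2}m^{-9}$. Since $\chi_2(u)\le0$, equations (8)–(10) give
$$\varphi(u)=e^{\chi_2(u)}h_u(1)+O(\Delta).$$
By Cauchy's estimate on that disc, replacing $h_u(1)$ by its Taylor polynomial of degree $p-2$ costs $O(\Delta)$. The result is $\widehat\Psi(u)$. ∎

### A.3 Tails

**Lemma 3.** *Under the assumptions of Proposition 1:*

(a) *$\int_{|z|>m^4}v\,d|\Psi|$ and $\int_{|u|>m}|\widehat\Psi(u)|\,du$ are negligible;*

(b) *$E[v(Z);\,|Z|>2m^4]=O(\Delta)$.*

*Proof.* (a) Lemma 2 with $r=2$ and $|u|=m$ gives $\Sigma\le Cm^4I$. For a unit vector $e$, (R3) gives $|\Sigma^{-1/2}e|\le m$. So by Lemma 2 and polarization, the cumulants of $\Sigma^{-1/2}Z$ of orders $3,\dots,p$ are $O(N\theta^3)=O(1)$. The polynomial in (2) therefore has bounded coefficients.

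The first claim follows because $|\Sigma^{1/2}y|>m^4$ forces $|y|\ge cm^2$. The second follows from
$$|\widehat\Psi(u)|\le Ce^{-u\cdot\Sigma u/4}\le Ce^{-|u|^2/(4m)}.$$

(b) Let $\xi$ be one coordinate of the sum of the even blocks, or of the odd blocks. Let $\xi^*$ be the corresponding sum of independent copies of those blocks. Repeated use of (5) shows that the characteristic functions of $\xi$ and $\xi^*$ differ by $O(N\tau)$, uniformly on $\mathbb R$.

Fix a smooth $h$ with $1_{[-1,1]}\le h\le1_{[-2,2]}$. Fourier inversion gives $Eh(\xi/t)-Eh(\xi^*/t)=O(N\tau)$, uniformly in $t>0$. Thus
$$P(|\xi|>2t)\le P(|\xi^*|>t)+O(N\tau).$$

If $|Z|>t$, one of the $2d$ variables $\xi$ exceeds $t/(2d)$ in modulus. Apply (6) to each $\xi^*$ at level $t/(4d)$, with $\sigma^2=N(\theta/m)^2=m^4$. For $t\ge m^4$ the last term in (6) is $O(t^{-k})$, which is $O(\Delta t^{-p-2})$ when $k$ is a large enough constant. Hence
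$$P(|Z|>t)\le C\sum_jP(|Y_j|\ge ct)+C\Delta t^{-p-2}+CN\tau\qquad(t\ge m^4).\tag{11}$$

Since $v(z)\le C\int_{|z|/2}^{|z|}t^{\gamma-1}dt$ for $|z|\ge1$,
$$E[v(Z);\,|Z|>2m^4]\le C\int_{m^4}^\infty t^{\gamma-1}P(|Z|>t)\,dt.$$
For $\gamma\le p+1$, the first two terms of (11) contribute $O\big(\sum_jE|Y_j|^{p+1}+\Delta\big)=O(\Delta)$. For independent summands the third term is absent, and the proof is complete.

Otherwise $\gamma<p+1$. Use (11) only for $t\le N^K$, where its third term contributes a negligible amount. For $t>N^K$ use Markov's inequality, $P(|Z|>t)\le(N/t)^{p+1}$. That range contributes $O(N^{p+1-K(p+1-\gamma)})$, which is $O(\Delta)$ for a large constant $K$. ∎

### A.4 Proof of Proposition 1

Let $\zeta$ be independent of $Z$, with a fixed smooth density supported in the open unit ball. Its characteristic function $\varphi_\zeta$ is integrable, and $|\varphi_\zeta(u)-1|\le|u|$. Define $\rho$ by $N^{1/b}\rho^b=N^{-p}$. Then $\rho$ is a fixed negative power of $N$, and $\rho m\le\Delta$.

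Let $\pi$ be the density of $\widetilde Z=Z+\rho\zeta$, and let $\psi$ be the density of $\Psi$. Fourier inversion and (R4) give
$$\|\pi-\psi\|_\infty\le\int_{|u|\le m}\big(|\varphi-\widehat\Psi|+\rho|u|\big)\,du+\tau\rho^{-d}\|\varphi_\zeta\|_{L^1}+\int_{|u|>m}|\widehat\Psi|\,du.$$
By Lemmas 2 and 3(a), this is $O(m^d\Delta)$. In the same way,
$$\|\pi\|_\infty\le Cm^d+\tau\rho^{-d}\|\varphi_\zeta\|_{L^1}=O(m^d).$$

Let $R=3m^4$, so that $R\le N^b$. On $\{|\widetilde Z|\le R\}$ use $|g(Z)-g(\widetilde Z)|\le\omega_g(\widetilde Z;\rho)$. On the complement, $|Z|>2m^4$. Therefore
$$|Eg(Z)-\Psi[g]|\le\int_{|z|\le R}\big(\omega_g(z;\rho)\,\pi+v\,|\pi-\psi|\big)\,dz+E[v(Z);|Z|>2m^4]+\int_{|z|>R}v\,d|\Psi|.$$
By (3), the first integral is $O(m^dN^{-p}+R^{d+\gamma}m^d\Delta)=O(m^{5d+4\gamma}\Delta)$. Lemma 3 bounds the other two terms by $O(\Delta)$. ∎

## B The backward approximation scheme and the propagation of errors

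### B.1 Random designs

Fix a batch and a history, and assume the hypotheses of Theorem 1. Put $X_j=GH_j\epsilon_j$ and
$$\mu=\max_{j\le N}\big(E_{\mathcal C}|H_j\epsilon_j|^{p+1}\big)^{1/(p+1)}.$$
By [B2], $E\mu^K=O(N)$ for every $K>0$.

**Lemma 4.** *For every $K$, the conditional law of $(X_j)_{j\le N}$ given $\mathcal C$ satisfies (R1)–(R4) outside a $\mathcal C$-measurable event of probability $O(N^{-K})$.*

*Proof.* Work on the event where
$$\Phi=1,\qquad\mu\le\sqrt m,\qquad\alpha(m|\mathcal C)\le e^{-a_0m/2}.$$
Under [B3], require also $\sum_\ell P_{\mathcal C}(\Gamma_\ell)\ge(1-\eta_3)N'$. Under [I], require instead $\max_j|H_j|\le m$. The assumptions and Markov's inequality show that the complement has probability $O(N^{-K})$.

For large $N$, properties (R1)–(R3) follow directly from [B1], [B2] and [B4]. Null sets cause no difficulty: it suffices to check (R2) on countable generating algebras and (R4) on a countable dense set of frequencies.

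For (R4) we use a classical observation of Cramér. If a characteristic function $\phi$ satisfies $|\phi(\xi)|\le\eta<1$ for $|\xi|\ge B$, then
$$|\phi(\xi)|\le1-c\min(|\xi|^2,1)\quad\text{for all }\xi,\qquad c=c(\eta,B)>0.\tag{12}$$
Indeed, $1-\cos2t\le4(1-\cos t)$ gives $1-|\phi(2\xi)|^2\le4(1-|\phi(\xi)|^2)$. For $0<|\xi|<B$, double $\xi$ until its norm lies in $[B,2B)$. This yields $1-|\phi(\xi)|^2\ge(1-\eta^2)|\xi|^2/(4B^2)$.

Now let $|u|\ge m$ and $\xi=N^{-1/2}G^\top u$. By [B4](ii), $|\xi|\ge c_1mN^{-1/2}$.

*Under [B3].* Let $\phi_\ell$ be the conditional characteristic function of $Z(I_\ell)$ given $\mathcal C_\ell$. On $\Gamma_\ell$, its modulus is at most $\eta_1+\eta_2$ at all frequencies of norm at least $B$. So (12) gives
$$E_{\mathcal C}|\phi_\ell(\xi)|\le1-c\,P_{\mathcal C}(\Gamma_\ell)\,m^2/N.$$
Split the indices $\ell$ into $O(m)$ residue classes, so that within a class the sets $J_\ell$ are at least $m$ apart. For each class $\Lambda$, [B3](i) and then [B1] give
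$$|E_{\mathcal C}e^{\mathrm iu\cdot Z}|\le E_{\mathcal C}\prod_{\ell\in\Lambda}|\phi_\ell(\xi)|\le\prod_{\ell\in\Lambda}E_{\mathcal C}|\phi_\ell(\xi)|+N\alpha(m|\mathcal C).$$
Here [B1] extends from indicators to $[0,1]$-valued variables by integration over level sets. Some class has $\sum_{\ell\in\Lambda}P_{\mathcal C}(\Gamma_\ell)\ge cN/m$. For that class the right side is at most $e^{-cm}+Ne^{-a_0m/2}\le\tau$.

*Under [I].* Shrink $\xi$ along its ray to a vector $\xi_0$ of norm $c_1mN^{-1/2}$. Then $|H_j^\top\xi_0|\le\min(|H_j^\top\xi|,1)$. Independence, the bounded noise variances and [B4](i) give $\sum_j|H_j^\top\xi_0|^2\ge cN|\xi_0|^2$. So by (12),
$$|E_{\mathcal C}e^{\mathrm iu\cdot Z}|\le\exp\Big(-c\sum_j|H_j^\top\xi_0|^2\Big)\le e^{-c'm^2}\le\tau.\qquad∎$$

**Lemma 5.** *Let $\delta_1\in(0,1)$. Uniformly over histories and over $\mathcal C\otimes\mathrm{Borel}$-measurable random functions $g$ with $g\in\mathcal G_N$ on $\{L\in\mathcal A\}$,*
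$$E\big[1_{\mathcal A}(L)\,|P_W[g]-\Psi_W[g]|\big]\le CN^{-(p-2+\delta_1)/2}\qquad(N\ge1).$$

*Proof.* Choose $\beta$ so small that $m^{5d+4\gamma}\Delta=O(N^{-(p-2+\delta_1)/2})$. Outside the exceptional event of Lemma 4, Proposition 1 gives the required bound.

On the exceptional event, bound the integrand by
$$\Xi=1_{\mathcal A}(L)\big(P_W[v]+|\Psi_W|[v]\big).$$
On $\{L\in\mathcal A\}$, the vector $N^{-1/2}\sum_jH_j\epsilon_j$ has conditional covariance at least $\delta I$ and conditional $L^{p+1}$ norm at most $N\mu$. By (2), its expansion $\Psi^\circ$ satisfies $|\Psi^\circ|[v]\le C(1+N\mu)^C$. The measure $\Psi_W$ is either the image of $\Psi^\circ$ under $G$ or $\delta_0$. Hence
$$\Xi\le C\,1_{\mathcal A}(L)\,(1+|G|^\gamma)(1+N\mu)^C.$$

Fix $\lambda'\in(1,\lambda)$. By [B4](iv) and Hölder's inequality, $\|\Xi\|_{\lambda'}\le C'N^{C'}$, where $C'$ does not depend on $K$. The exceptional event therefore contributes $O(N^{C'-K(1-1/\lambda')})$, and we take $K$ large. The same bound on $\Xi$ covers the finitely many small values of $N$. ∎

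### B.2 Proof of Theorem 1

The bound on $\Xi$ shows that each $U_s$ is finite and that both recursions are well defined. Let
$$\mathcal E_s=\sup_x\frac{|f_s(x)-\widehat f_s(x)|}{V(x)},$$
where $x$ runs over histories of $s$ batches. Then $\mathcal E_S=0$ and $\mathcal E_0=|f_0-\widehat f_0|$. We have
$$f_{s-1}-\widehat f_{s-1}=(T_s-\widehat T_s)f_s+\widehat T_s(f_s-\widehat f_s).$$
Apply Lemma 5 to the first term, with $g=f_s(x,L,\cdot)/(MV(x))$, and recall that $n_s\ge cn$. Bound the second term using the definition of $U_{s+1}$. This gives
$$\mathcal E_{s-1}\le M^*n^{-(p-2+\delta_1)/2}+U_{s+1}\mathcal E_s.$$
Iterating from $s=S$ down to $s=1$ yields (4). ∎

**Remark 2.** For $\gamma=0$, which covers tests and confidence intervals, there is a version without uniformity in the history. Assume the conditions only under the law of the experiment, and impose the defining property of $\mathcal D$ on $\widehat f_s$ instead of $f_s$. Telescope in the opposite order, as in [12]:
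$$f_0-\widehat f_0=\sum_sT_1\cdots T_{s-1}(T_s-\widehat T_s)\widehat f_s.$$
Each term is an expectation under that law, and $V\le2^S$. Lemma 5, applied under that law, gives $|f_0-\widehat f_0|=O(n^{-(p-2+\delta_1)/2})$.

## C The requirements in Remark 1 cannot be dropped

This appendix is not used in the proof. In each example $d_s=1$, $n_s=n$, the sets $\mathcal A_s$ impose no restriction, and $G=H_j=1$ unless stated otherwise. The test functions satisfy conditions (32) and (71) of [1], and may depend on $n$ through $Y_s^n$. Each example violates one requirement of Remark 1, and (4) fails for every $\delta_1>0$.

**Example 2 (uniformity in the history).** Let $S=2$, with i.i.d. noise distributed as $\sum_{k\ge1}\pm3^{-k}$ for independent fair signs. Its characteristic function is $\prod_k\cos(3^{-k}u)$. For $|u|\ge3\pi/4$, some $3^{-k}|u|$ lies in $[\pi/4,3\pi/4)$, so Cramér's condition holds. Along $u=3^k\pi$ the modulus is a positive constant, so no convolution power is absolutely continuous.

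A convergent series of independent discrete variables has a law that is either absolutely continuous or singular [11]. Hence some Lebesgue-null Borel set $\mathcal Z$ carries $Z_1$ for every $n$.

If $z_1\in\mathcal Z$, let the policy choose $L_2=0$ and equal weights $n^{-1/2}$. Otherwise let it choose $L_2=1$ and $W_2=(1,0,\dots,0)$. The second choice has probability zero, so all the conditions hold under the law of the experiment.

Let $\Psi^*$ be the expansion of a single noise variable. Take a Lipschitz bump $g$ supported outside $[-1,1]$ with $\Psi^*[g]\ne0$, and let $f_2=l_2\,g(z_2)$. Then $f_1\equiv0$, whereas $\widehat f_1=\Psi^*[g]$ for Lebesgue-almost every $z_1$. Thus $|f_0-\widehat f_0|=|\Psi^*[g]|$ for all $n$, while $U_2$ is bounded.

**Example 3 (locality of $\mathcal C_\ell$).** Let $S=1$, and divide the indices into consecutive groups ending at $3^{k^2}$, $k\ge1$. Start with i.i.d. uniform variables on $[-\frac12,\frac12)$. In each group, independently with probability $\frac12$, reset the last variable within this interval so that the group sum is an integer. Every proper subset of a group is still i.i.d. uniform, so the sequence is $1$-dependent.

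Let $I_\ell=(\ell-1,\ell]$. Let every $\mathcal C_\ell$ reveal which groups were altered and all the values in those groups. The variables are independent given this field. Apart from locality, [B3] holds with $\psi_\ell=1$ and $P(\Gamma_\ell)=\frac12$.

For $n=3^{k^2}$, all $k$ groups are altered with probability $2^{-k}$. Given this event, the sum is an integer with variance $n/12$. By Chebyshev's inequality, $Z_1$ has an atom of mass at least $c\,2^{-k}n^{-1/2}=n^{-1/2-o(1)}$. Since $\Psi$ has no atoms, (4) fails for indicators of half-lines.

**Example 4 (growth order).** Let $S=1$ and $\pi_k=\exp(-2^k)$. Let $\xi_k$ take each of the values $\pm\pi_k^{-1/(p+1)}$ with probability $\pi_k/2$, and be $0$ otherwise. For $k\ge0$ and $2^{k-1}<j\le2^k$ put $\epsilon_j=\zeta_j+\xi_k$, where the $\zeta_j$ are standard normal and all the $\zeta_j$ and $\xi_k$ are independent.

Let $\mathcal B_I$ be generated by the variables $\zeta_j,\xi_k$ used at indices in $I$. Indices at distance $h$ share $\xi_k$ only if $2^k>h$, so [B1] holds. Conditions [B2] and [B4] are clear. Condition [B3] holds with $I_\ell=(\ell-1,\ell]$ and $\mathcal C_\ell$ generated by the $\xi_k$ used at $\ell$.

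Take $f_1(z)=(|z|-u_n)_+^{p+1}$, with $u_n$ as in Section 3. For large $n=2^k$, Jensen's inequality given $\xi_k$ yields
$$f_0\ge Ef_1(\sqrt n\,\xi_k/2)\ge c\,n^{(p+1)/2}.$$
On the other hand, $\sum_k2^k\|\xi_k\|_p<\infty$, so $\|Z_1\|_p$ is bounded. By (2), $\widehat f_0$ is bounded. Thus (4) fails under mixing for every $\gamma\ge p+1$.

For independent noise and $\gamma>p+1$, take a centered noise density with $p+1$ moments and an infinite moment of order $\gamma$. Then $f_1(z)=(|z|-u_n)_+^\gamma$ gives $f_0=\infty$.

**Example 5 (integrability of $G$).** Let $S=1$, $\gamma>0$ and $\gamma'=\min(\gamma,1)$, with i.i.d. noise uniform on $[-1,1]$. On a design event of probability $e^{-n}$, set $\Phi=0$ and $G=g_n\ge1$.

Let $\Psi^\circ$ be the expansion for $G=1$, and choose $t_n\ge\sqrt n$ beyond the zeros of its density. For $f_1(z)=(z-g_nt_n)_+^{\gamma'}$ we have $f_0=0$ and
$$\widehat f_0=O(1)+e^{-n}g_n^{\gamma'}\int(z-t_n)_+^{\gamma'}\,\Psi^\circ(dz).$$
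The integral is nonzero and does not depend on $g_n$. Hence $|\widehat f_0|\to\infty$ if $g_n$ grows fast enough.
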